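# Lower bounds for the regularized optimal control of systems with input-dependent hydraulic delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Clerget, Grimaldi, Chèbre and Petit (2018) for hydraulic delays relies on a penalty of weight $P$ on the derivative of the input. In this article, we determine what this penalty costs for single-input linear plants with a convex quadratic objective. We consider convex flow laws that are constant up to a high enough threshold and asymptotically linear. Narrow input spikes of bounded cost then leave the pipe as impulses. Once the optimal input for the constant delay exceeds an explicit level, the unpenalized problem has no solution, however high the threshold. In this regime, if the flow law is affine for large inputs, the penalty raises the optimal value by an amount of order between $P^{1/5}$ and $P^{1/6}$. Scalar examples attain both exponents. Over the whole class of flow laws there is no rate at all, either for this error or for the unpenalized cost of the iterates, whatever the initialization and tuning. For sublinear flow laws bounded away from zero, the error is always $O(P^{1/4})$.

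*Keywords:* Optimal control, time varying delays, regularization, impulsive control, lower bounds.

## 1. INTRODUCTION

A fluid carried through a pipe reaches the plant after a delay that depends on the past flow rate. When the input sets this flow rate, the delay is called hydraulic, see Zenger and Niemi (2009) or Bresch-Pietri et al. (2014). Stationarity conditions for such systems were derived in Clerget et al. (2016). Clerget et al. (2018) then proposed an algorithm that freezes the delay law at each step and adds a sensitivity term and a proximal term. Their objective penalizes the derivative of the input with a weight $P>0$. They show that, for a large enough proximal weight $\alpha$, the cost decreases and the gradient tends to zero. Clerget and Petit (2021) give a detailed convergence proof and present the smooth problem as a relaxation of a nondifferentiable one. It is natural to ask what remains as $P\to0$. To our knowledge, this limit has not been quantified.

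Without delays, related limits have been studied. Guerra and Sarychev (2009) measure the blow-up of minimizing sequences in singular linear-quadratic and control-affine problems. Caponigro et al. (2018) bound the error of a total variation penalty for chattering controls. Müller (1993) finds the scaling law of a nonconvex variational problem by balancing the number of transitions against a lower order term, and a balance of this kind appears below. Concentrating controls are treated *e.g.* in Henrion et al. (2019), and impulses created by a squared control in Bressan and Rampazzo (1993). In our setting the plant is linear and the cost is strongly convex in the input, so the unpenalized problem is well posed in $L^2$ for any constant delay. The concentration is produced by the pipe alone.

In this paper, we study single-input linear-quadratic problems whose flow law is convex, constant up to a high threshold and asymptotically linear. They satisfy all the assumptions of Clerget et al. (2018). We will first identify their limit as $P\to0$ and bound the error on both sides. Two examples will then show that both bounds are attained. Next, we will deduce lower bounds for the algorithm. Finally, we will show that such slow rates cannot occur for sublinear flow laws.

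## 2. NOTATIONS AND PROBLEM STATEMENT

The *data* are a horizon $T>1$, a matrix $A\in\mathcal M_m(\mathbb R)$, vectors $B,d,x_0\in\mathbb R^m$, a symmetric positive semidefinite matrix $Q$ and a constant $u_0\in\mathbb R$. The *flow law* $\phi:\mathbb R\to\mathbb R$ is smooth and bounded below by some $\phi_{\min}>0$.

We write $\|\cdot\|_p$ for the norm of $L^p([0;T])$ and $\|x\|_Q^2=\int_0^Tx^TQx\,\mathrm dt$. Let $\mathcal U$ be the set of $u\in H^1([0;T])$ with $u(0)=u_0$, and let $v=\dot u$. Inputs are extended by $u_0$ for $t<0$ and by $0$ for $t>T$. The letters $c,C$ denote positive constants depending only on the data and on $\phi$. The symbol $\asymp$ means that two quantities are comparable up to such constants.

**Problem statement :** For $\varepsilon\ge0$, consider

$$
\begin{aligned}
\mathcal P_\varepsilon:\quad &V(\varepsilon)\triangleq\inf_{u\in\mathcal U}J_\varepsilon(u),\qquad J_\varepsilon(u)\triangleq\|x\|_Q^2+\|u\|_2^2+\frac\varepsilon2\|v\|_2^2\\
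&s.t.\quad \dot x(t)=Ax(t)+Bu(r_u(t))+d,\quad x(0)=x_0
\end{aligned}
$$

where

$$\int_{r_u(t)}^t\phi(u(\tau))\,\mathrm d\tau=1\tag{1}$$

For $\varepsilon>0$, this is the problem of Clerget et al. (2018) with $P=\varepsilon$. Constant set-points and a weight on the input can be absorbed in the data. We wish to estimate $V(\varepsilon)-V(0)$.

We call $w=u\circ r_u$ the outlet signal. More generally, let $w$ be a finite signed measure on $[0;T]$ and let $W(t)=w([0;t])$. Denote by $x[w]$ the state driven by $w$, and let $F(w)=\|x[w]\|_Q^2$. Integrating by parts in the variation of constants formula gives

$$\|x[w]-x[\tilde w]\|_Q\le C\|W-\tilde W\|_2\tag{2}$$

Define the Lipschitz function

$$\mu[w](t)=-2\int_t^TB^Te^{A^T(\tau-t)}Q\,x[w](\tau)\,\mathrm d\tau\tag{3}$$

extended by $0$ for $t>T$. Expanding the square yields

$$F(w)=F(\tilde w)-\int\mu[\tilde w]\,\mathrm d(w-\tilde w)+\|x[w]-x[\tilde w]\|_Q^2\tag{4}$$

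## 3. COST OF THE REGULARIZATION

Suppose that the flow equals $1$ for moderate inputs and is close to $u$ for large ones. A spike of height $M$ and duration $M^{-2}$ has unit cost and fills a volume close to $1/M$. It later leaves the pipe at unit flow, so the plant receives the value $M$ during a time close to $1/M$. A positive impulse can thus be bought at a price equal to its mass.

This suggests comparing two convex problems with unit delay

$$
\begin{aligned}
V_c&=\min_y\ F\big(y(\cdot-1)\big)+\|y\|_2^2\\
V_*&=\min_{y,\xi}\ F\big((y+\xi)(\cdot-1)\big)+\|y\|_2^2+\xi([0;T-1])
\end{aligned}
$$

Here $y\in L^2([0;T])$ is extended by $u_0$ for $t<0$, and $\xi$ is a nonnegative measure on $[0;T-1]$. The first is the usual constant-delay problem. Its unique solution $u_c$ is continuous on $[0;T]$. In the second, the price $w^2$ is in effect replaced by $w-\frac14$ for $w>\frac12$.

By weak compactness and (2), the second problem has a solution $(\bar u,\xi)$. Let $w^*$ be its outlet, $x^*=x[w^*]$, $\mu=\mu[w^*]$, and let $\kappa$ be the mass of $\xi$. By strict convexity, all solutions share the same $\bar u$ and $Qx^*$, hence the same $\mu$ and $\kappa$. By (4), the necessary and sufficient optimality conditions are

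$$\bar u=\tfrac12\mu(\cdot+1)\text{ on }[0;T],\qquad\mu\le1\text{ on }[1;\infty),\qquad\mu(\cdot+1)=1\text{ on }\operatorname{supp}\xi\tag{5}$$

The pair $(u_c,0)$ satisfies (5) exactly when $u_c\le\frac12$. Therefore the three conditions $\max u_c>\frac12$, $\kappa>0$ and $V_*<V_c$ are equivalent.

Fix $K\ge1$ bounding $|u_0|$, $\sup|\mu|$, the Lipschitz constant of $\mu$, and $V_*+1$. It depends on the data only. We will use the following assumptions.

*Assumption 1.* The flow law is convex, $\phi''\le1$, and $\phi'(u)\to1$ as $u\to+\infty$. For some $b\ge20K^2$, one has $\phi(u)=1$ for all $u\le b$.

*Assumption 2.* $\max_{[0;T]}u_c>\frac12$.

*Remark 3.* Assumption 1 describes a valve with a minimal flow and a dead zone. It implies the three assumptions of Clerget et al. (2018). The threshold $b$ may be arbitrarily far above the values taken by $u_c$. Assumption 2 does not involve $\phi$.

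For $M\ge b$, the relative loss of a spike of height $M$ is

$$\rho(M)\triangleq1-\frac{\phi(M)-1}M=\frac1M\int_0^M(1-\phi'(s))\,\mathrm ds\tag{6}$$

This function is continuous and nonincreasing, tends to $0$, and satisfies $b/M\le\rho(M)\le1$. Let

$$\omega_-(\varepsilon)=\inf_{M\ge b}\big(\rho(M)+\varepsilon M^4\big),\qquad\omega_+(\varepsilon)=\inf_{M\ge b}\big(\rho(M)+\sqrt\varepsilon\,M^2\big)$$

We can now state our main result.

*Theorem 4.* Under Assumption 1, $V(0)=V_*$, and the following alternative holds for $0<\varepsilon\le1$.

(i) If Assumption 2 fails, then $V(0)=V_c$ and $V(\varepsilon)-V(0)\le C\varepsilon^{1/2}$.

(ii) If Assumption 2 holds, then $V(0)<V_c$, $\mathcal P_0$ has no solution, and

$$c\,\omega_-(\varepsilon)\le V(\varepsilon)-V(0)\le C\,\omega_+(\varepsilon)$$

Moreover, in case (ii), every minimizing sequence of $\mathcal P_0$ converges in $L^1$ to $\bar u$, whose cost is at least $V_c$.

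The proof rests on an identity and three lemmas. Given $u\in\mathcal U$, let $a=r_u^{-1}$, so that fluid entering at time $s\ge-1$ leaves at time $a(s)$. Set

$$q=\phi(u)-1,\qquad E=\int_0^Tq,\qquad\Delta(s)=s+1-a(s),\qquad\theta=(q\circ a)\,a'$$

By (1), $\Delta(s)=\int_s^{a(s)}q\le\int_s^{s+1}q$ and $a'=(1+q)/(1+q\circ a)$. Hence

$$0\le\Delta\le\min(1,E),\qquad\int_{-1}^T\Delta\le E,\qquad1-a'=\theta-q,\qquad\int_{-1}^T\theta=E\tag{7}$$

A change of variables gives $\int_0^T\mu w=\int_{-1}^T\mu(a)\,u\,a'$, while (5) gives

$$\int\mu\,\mathrm dw^*=\int_{-1}^0\mu(s+1)u_0\,\mathrm ds+2\|\bar u\|_2^2+\kappa$$

Inserting both in (4), we obtain

$$J_0(u)-V_*=\|x-x^*\|_Q^2+\|u-\bar u\|_2^2+I_1+I_2\tag{8}$$

with

$$I_1=\int_{-1}^Tu\,\big(\mu(s+1)-\mu(a)\big)\,\mathrm ds,\qquad I_2=\int_{-1}^T\mu(a)\,u\,(1-a')\,\mathrm ds$$

*Lemma 5.* Under Assumption 1, let $J_0(u)\le V_*+1$. Let $H=\{s\in[0;T],\ u(s)>b\}$ and $G=[0;T]\setminus H$. Then

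$$J_0(u)-V_*\ge\|x-x^*\|_Q^2+\frac12\int_G(u-\bar u)^2+\frac12\int_Hu^2\rho(u)\tag{9}$$

**Proof.** Let $\eta=\int_Hu$. Since $q=0$ off $H$ and $q\le u$ on $H$, we have $E\le\eta$ and $\int_Huq\le\|u\|_2^2\le K$.

Consider first $H^c=[-1;T]\setminus H$. On this set, both $g=\Delta$ and $g=1-a'=\theta$ satisfy $0\le g\le1$ and $\int_{H^c}g\le\eta$. Recall that $|\bar u|\le K$ and that $u=\bar u$ before time $0$. Young's inequality gives

$$K\int_{H^c}|u|g\le K^2\eta+K\int_G|u-\bar u|\,g\le2K^2\eta+\frac14\int_G(u-\bar u)^2$$

So $H^c$ contributes at least $-4K^2\eta-\frac12\int_G(u-\bar u)^2$ to $I_1+I_2$.

On $H$, the integrand of $I_1$ is at least $-Ku$. By (5) and (7), $\mu(a(s))\le1+KE$ for $s\ge0$. Since $0<a'\le1+q$, the integrand of $I_2$ is at least $-2Ku-(1+KE)uq$. Also, $(u-\bar u)^2\ge u^2-2Ku$. So $H$ contributes to the last three terms of (8) at least

$$\int_Hu(u-q)-5K\eta-K^2E\ \ge\ \int_Hu(u-q)-6K^2\eta$$

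On $H$ we have $u-q=u\rho(u)\ge b\ge20K^2$. The total loss $10K^2\eta$ is therefore at most $\frac12\int_Hu^2\rho(u)$, which proves (9). ∎

In particular, $J_0\ge V_*$ on $\mathcal U$. The next lemma shows that a nearly optimal input must be tall.

*Lemma 6.* Under Assumptions 1 and 2, every $u\in\mathcal U$ satisfies

$$J_0(u)-V_*\ge c\,\rho\big(\max(b,\max u)\big)$$

**Proof.** Let $\delta=J_0(u)-V_*$. Since $\rho\le1$, we may assume that $\delta$ is smaller than any fixed constant. By (9),

$$|F(w)-F(w^*)|\le C\sqrt\delta,\qquad\int_Gu^2\le\|\bar u\|_2^2+C\sqrt\delta$$

The first bound gives $\|u\|_2^2=J_0(u)-F(w)\ge\|\bar u\|_2^2+\kappa-C\sqrt\delta$. Hence $\int_Hu^2\ge\kappa/2$. Using (9) again, $\delta\ge\kappa\,\rho(\max u)/4$. ∎

We now build trains of spikes. Some care is needed, because a spike that reaches the outlet while another one is being injected is flushed out too quickly.

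*Lemma 7.* Under Assumptions 1 and 2, there exists $M_0\ge b$ such that, for all $M\ge M_0$ and all integers $N\ge1$, some $u\in\mathcal U$ satisfies

$$J_0(u)-V_*\le C\big(\rho(M)+N^{-2}\big),\qquad\|v\|_2^2\le CN^2M^4$$

If $\xi$ is a single atom, the term $N^{-2}$ can be omitted.

**Proof.** First match the initial value by setting, for $s\ge0$,

$$y(s)=\bar u(s)+\big(u_0-\tfrac12\mu(1)\big)(1-Ms)_+$$

Then $y\in\mathcal U$, $|y|\le3K\le b$ and

$$\|y-\bar u\|_1+\|y-\bar u\|_2^2\le C/M,\qquad\|\dot y\|_2^2\le CM\tag{10}$$

For $1\le j\le N$, let $t_j\in\operatorname{supp}\xi$ be the first time at which $\xi([0;t])\ge j\kappa/N$. The distribution functions of $\xi$ and of $\xi_N=\frac\kappa N\sum_j\delta_{t_j}$ differ by at most $\kappa/N$.

We take $u=y+z$, where $z$ is a sum of $N$ disjoint symmetric triangular spikes of height $M$ and base $\ell=3\kappa/(NM^2)$. Each has squared $L^2$ norm $\kappa/N$, and

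$$\|z\|_2^2=\kappa,\qquad\|z\|_1=\frac{3\kappa}{2M},\qquad\|\dot z\|_2^2=\frac{4N^2M^4}{3\kappa}$$

This gives the bound on $v$. Since $y\le b$ and $\phi'\le1$, we have $q\le z$. Hence $E\le C/M$, and each spike injects a volume at most $\ell+M\ell/2\le M\ell$.

*Placement.* Take $M_0\ge3\kappa$, and let $k$ be the largest odd integer not exceeding $1/(M\ell)$. Then $M\ell\le1/k\le3M\ell$. Let $\sigma(s)=\int_0^s\phi(u)$ be the injected volume. We start the $j$-th spike when $\sigma$ reaches $i_j/k$, where

$$i_j=2\lceil kt_j/2\rceil+2j$$

The $i_j$ are even and strictly increasing, and the $j$-th spike ends by volume $(i_j+1)/k$. The recursion is thus well defined.

We have $0\le i_j/k-t_j\le(2N+2)/k\le C/M$ and $0\le\sigma(s)-s\le E$. So the $j$-th spike lies within $C/M$ of $t_j$, hence in $[0;T]$ if $M_0$ is large. By (5) and (7), $\mu(a)=1+O(1/M)$ on every spike.

If $z(s)>0$, then $k\sigma(s)\in(i;i+1)$ with $i$ even. Since $k$ is odd, $k\sigma(a(s))=k\sigma(s)+k$ lies in such an interval with $i$ odd. So $z(a(s))=0$ and $\theta(s)=0$.

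*Cost.* It follows that $|u\theta|\le3K\theta$ everywhere. Moreover, $uq-z^2=yq-z(z-q)$. The map $u\mapsto u+1-\phi(u)$ is nondecreasing and $1$-Lipschitz, so $0\le z-q\le M\rho(M)+6K$. Since $1/M\le\rho(M)$, we obtain

$$\int_{-1}^T|u\theta|+\|uq-z^2\|_1+\|u-\bar u\|_1\le C\rho(M)\tag{11}$$

Therefore $I_2=-\kappa+O(\rho(M))$. Also $\|u-\bar u\|_2^2=\kappa+O(1/M)$ and $|I_1|\le KE\int_{-1}^T|u|\le C/M$.

It remains to bound the first term of (8). By (7) and (11),

$$W(t)=\int_{-1}^{r_u(t)}u\,(1+q-\theta)=\int_{-1}^{t-1}\bar u+\int_{-1}^{r_u(t)}z^2+O(\rho(M))$$

The contribution of the $j$-th spike to the last integral differs from $\frac\kappa N\mathbb 1_{t-1\ge t_j}$ by at most $\kappa/N$, and only on an interval of length $C/M$. The triangle inequality gives

$$\|W-W^*\|_2\le C\big(\rho(M)+M^{-1/2}+N^{-1}\big)$$

The last term comes from replacing $\xi$ by $\xi_N$, and is absent for a single atom. Equations (2) and (8) give the conclusion. ∎

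**Proof of Theorem 4.** Lemma 5 gives $V(0)\ge V_*$.

In case (i), $\kappa=0$. The input $y$ above is defined for all $M\ge1$ and has constant delay, so $I_1=I_2=0$. By (2), (8) and (10), $J_\varepsilon(y)-V_*\le C(1/M+\varepsilon M)$. Let $M\to\infty$ if $\varepsilon=0$, and take $M=\varepsilon^{-1/2}$ otherwise.

In case (ii), Lemma 7 gives

$$V(\varepsilon)-V_*\le C\big(\rho(M)+N^{-2}+\varepsilon N^2M^4\big)$$

Hence $V(0)=V_*$, and Lemma 6 shows that this value is not attained. If $M\ge M_0$ and $\varepsilon M^4\le1$, the choice $N=\lceil(\varepsilon M^4)^{-1/4}\rceil$ yields the bound $C(\rho(M)+\sqrt\varepsilon M^2)$. For other $M\ge b$, the same bound follows from $V(\varepsilon)\le V(1)$. This proves the upper estimate.

For the lower estimate, let $u\in\mathcal U$ and $M=\max u$. If $J_0(u)>V_*+1$ or $M<b$, then $J_0(u)-V_*\ge c$ by Lemma 6, which suffices. Otherwise

$$\tfrac12M^2\le M^2-u_0^2\le2\|u\|_2\|v\|_2\le2\sqrt K\,\|v\|_2$$

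and Lemma 6 gives $J_\varepsilon(u)-V_*\ge c(\rho(M)+\varepsilon M^4)$.

Finally, along a minimizing sequence, (9) and $u\rho(u)\ge b$ show that $\int_G(u-\bar u)^2$ and $\int_Hu$ tend to $0$. So $u\to\bar u$ in $L^1$. Since $\bar u\le b$, its delay is constant and its cost is at least $V_c$. ∎

*Corollary 8.* Let the data satisfy Assumption 2.

(i) If $\phi$ satisfies Assumption 1 and is affine for large $u$, then for $0<\varepsilon\le1$

$$c\,\varepsilon^{1/5}\le V(\varepsilon)-V(0)\le C\,\varepsilon^{1/6}$$

(ii) For any function $\chi$ with $\chi(\varepsilon)\to0$ as $\varepsilon\to0$, some $\phi$ satisfying Assumption 1 gives $V(\varepsilon)-V(0)\ge\chi(\varepsilon)$ for all small $\varepsilon>0$.

**Proof.** In case (i), $\rho(M)\asymp1/M$, so $\omega_-\asymp\varepsilon^{1/5}$ and $\omega_+\asymp\varepsilon^{1/6}$.

For (ii), (6) gives $\rho\ge1-\phi'$. We may take for $1-\phi'$ any smooth, nonincreasing, $1$-Lipschitz function that equals $1$ up to $b$ and tends to $0$. Hence $\rho$ can be made to exceed, near infinity, any given function tending to $0$. Since $\omega_-(\varepsilon)\ge\rho(\varepsilon^{-1/4})$ for small $\varepsilon$, it suffices to arrange $\rho(M)\ge|\chi(M^{-4})|^{1/2}$ for large $M$. ∎

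## 4. TWO EXTREMAL EXAMPLES

Both examples are scalar integrators with $Q=1$. The first is a tank that must be filled once

$$\dot x=u(r_u(t)),\qquad x_0=-1,\quad u_0=0,\quad T=2\tag{12}$$

The second is a tank facing a constant demand

$$\dot x=u(r_u(t))-1,\qquad x_0=u_0=\tfrac12,\quad T=\tfrac32+\ln(2+\sqrt3)\tag{13}$$

In both cases, (3) reads $\dot\mu=2x^*$, $\mu(T)=0$, and (5) is checked by substitution. For (12), $\xi$ is an atom at $0$ of mass $1-\frac12\coth1>0$, and

$$\mu(t)=3-2t\ \text{ on }[0;1],\qquad\mu(t)=\frac{\sinh(2-t)}{\sinh1}\ \text{ on }[1;2]$$

For (13), $\xi$ has density $\frac12$ on $[0;\frac12]$, and

$$\mu(t)=\begin{cases}1-\frac12(1-t)^2&\text{on }[0;1]\\1&\text{on }[1;\frac32]\\2-\cosh(t-\frac32)&\text{on }[\frac32;T]\end{cases}$$

Both examples thus satisfy Assumption 2.

*Theorem 9.* Under Assumption 1, as $\varepsilon\to0$,

$$V(\varepsilon)-V(0)\asymp\omega_-(\varepsilon)\ \text{ for (12)},\qquad V(\varepsilon)-V(0)\asymp\omega_+(\varepsilon)\ \text{ for (13)}$$

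In particular, both exponents of Corollary 8(i) are attained. Furthermore, for (13), every $u\in\mathcal U$ satisfies

$$J_0(u)-V(0)\ge c\,\big(1+\|v\|_2^2\big)^{-1/5}\tag{14}$$

**Proof.** For (12), combine the lower bound of Theorem 4 with the single-atom case of Lemma 7, taking $N=1$.

For (13), let $u\in\mathcal U$ and $\delta=J_0(u)-V(0)>0$. Fix $c_1>0$ such that $\sqrt{2Tc_1}+2c_1\le\frac1{100}$. We claim that

$$M\ge2b\ \text{ and }\ \delta\le c_1\rho(M)\quad\Longrightarrow\quad\|v\|_2\ge c\,M^2\delta^{-1/2}\tag{15}$$

Let $e=(w-\frac12)_+\mathbb 1_{w\le M}$. We have $\bar u\le\frac12=u_0$, with $a'\le1$ on $G$ and $a'\le u$ on $H$. Changing variables and using (9),

$$\int_0^Te\le\int_G|u-\bar u|+\int_{b<u\le M}u^2\le\sqrt{2T\delta}+\frac{2\delta}{\rho(M)}\le\frac1{100}$$

Since $x^*=0$ on $[1;\frac32]$, (9) also gives $\int_1^{3/2}x^2\le\delta$.

Divide $[1;\frac32]$ into $n=\lfloor1/(100\sqrt\delta)\rfloor\ge1$ cells of length $h=1/(2n)$. At most $16n/100\le n/4$ cells have $\int e>h/8$. At most $2048\,\delta n^3\le n/4$ cells have $\int x^2\ge h^3/256$. Call the other cells good. There are at least $n/2$ of them.

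Suppose that $w\le M$ throughout a good cell. Then $\dot x\le e-\frac12$ there, so $|x(t+h/2)-x(t)|\ge h/8$ for all $t$ in its first half. This forces $\int x^2\ge h^3/256$ on the cell, a contradiction. If $w\ge b$ throughout a good cell, then $\dot x\ge1$ and the same contradiction arises.

So, in each good cell, the continuous function $w$ takes both values $b$ and $M$. The variation of $w^2$ on that cell is at least $\frac34M^2$. Since $r_u$ is increasing, the total variation of $w^2$ is at most that of $u^2$ on $[0;T]$. Thus

$$\tfrac38\,nM^2\le2\|u\|_2\|v\|_2\le2\sqrt K\,\|v\|_2$$

which proves (15).

Now $J_\varepsilon(u)-V(0)=\delta+\frac\varepsilon2\|v\|_2^2$. By (15), for every $M\ge2b$, this is at least $c\min(\rho(M),\sqrt\varepsilon M^2)$. For small $\varepsilon$, some $M\ge2b$ makes these two quantities equal, and each is then at least $\frac12\omega_+(\varepsilon)$. The matching upper bound is in Theorem 4.

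Finally, if $\delta\le c_1/(2b)$, apply (15) with $M=c_1/\delta$ to get $\|v\|_2\ge c\,\delta^{-5/2}$. This proves (14), which is immediate for larger $\delta$. ∎

*Remark 10.* The loss is present in the unpenalized cost itself. For (13) with $\phi$ affine for large $u$, any solution $u_\varepsilon$ of $\mathcal P_\varepsilon$ has $\|v_\varepsilon\|_2^2\le C\varepsilon^{-5/6}$. By (14), $J_0(u_\varepsilon)-V(0)\asymp\varepsilon^{1/6}$. Asymptotically, each digit of accuracy requires dividing $P$ by $10^6$.

## 5. LOWER BOUNDS FOR THE ITERATIVE ALGORITHM

We let the weights $\alpha_n\ge0$ and $\varepsilon_n>0$ change freely at each step, which covers continuation in $P$. Given $u_n\in\mathcal U$, let $r_n=r_{u_n}$, $a_n=r_n^{-1}$ and $\mu_n=\mu[u_n\circ r_n]$. For our problems, the algorithm of Clerget et al. (2018) takes for $u_{n+1}$ the unique minimizer over $\mathcal U$ of

$$F(u\circ r_n)+\|u\|_2^2+\frac{\varepsilon_n}2\|v\|_2^2+\int_0^T\mathcal S_n\,(u-u_n)+\frac{\alpha_n}2\|v-v_n\|_2^2\tag{16}$$

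where

$$\mathcal S_n(t)=-\phi'(u_n(t))\int_t^{\min(a_n(t),T)}\mu_n(\tau)\frac{v_n(r_n(\tau))}{\phi(u_n(r_n(\tau)))}\,\mathrm d\tau$$

For fixed $\varepsilon$ and large $\alpha$, their proof bounds the step by a multiple of the gradient norm, and the cost decrease from below by a multiple of its square. Such runs satisfy, for some $\gamma>0$,

$$J_\varepsilon(u_{n+1})\le J_\varepsilon(u_n)-\gamma\|v_{n+1}-v_n\|_2^2\tag{17}$$

*Theorem 11.* (i) For example (13) under Assumption 1, every sequence in $\mathcal U$ satisfying (17) obeys

$$J_0(u_n)-V(0)\ge c\Big(1+\|v_1\|_2^2+\frac{n\,J_\varepsilon(u_1)}\gamma\Big)^{-1/5}$$

with $c$ independent of $\varepsilon$, $\gamma$ and $u_1$.

(ii) Let the data satisfy Assumption 2, and let $(\delta_n)$ be any positive sequence tending to $0$. There exists $\phi$ satisfying Assumption 1 such that, for every $u_1\in\mathcal U$ and all sequences $(\alpha_n)$, $(\varepsilon_n)$, the iterates of (16) satisfy

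$$J_0(u_n)-V(0)\ge\delta_n\quad\text{for all large }n$$

**Proof.** Summing (17) and using the Cauchy–Schwarz inequality gives $\|v_n-v_1\|_2^2\le nJ_\varepsilon(u_1)/\gamma$. Then (i) follows from (14).

For (ii), we bound the growth of the iterates independently of the weights. Let $\|f\|_*$ be the sum of $\sup|f|$ and of the total variation of $f$ on $[0;T]$. This norm is submultiplicative. Let $R_n=2+\|u_n\|_*$. Call a quantity *tame* if it is at most $R_n^k$, with $k$ depending only on the data and on $\phi$.

We have $1\le\phi(u_n)\le R_n$, and monotone changes of time do not increase variation. Hence $a_n'=\phi(u_n)/\phi(u_n\circ a_n)$ has a tame norm $\|a_n'\|_*$. By (3), $\sup|\mu_n|$ is tame. Moreover,

$$\int_0^T\frac{|v_n\circ r_n|}{\phi(u_n\circ r_n)}\le\int_0^T|v_n\circ r_n|\,r_n'\le R_n$$

Both limits of the integral in $\mathcal S_n$ are monotone in $t$, and $\phi'$ is bounded and Lipschitz. So $\|\mathcal S_n\|_*$ is tame.

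Let $\beta=\alpha_n+\varepsilon_n$ and $\tilde u=(\alpha_nu_n+\varepsilon_nu_0)/\beta$. Then $\tilde u\in\mathcal U$ and $\|\tilde u\|_*\le R_n$. Up to a constant, the two derivative terms of (16) add up to $\frac\beta2\|v-\dot{\tilde u}\|_2^2$. Comparing $u_{n+1}$ with $\tilde u$ gives

$$\|u_{n+1}\|_2^2+\int_0^T\mathcal S_nu_{n+1}\le F(\tilde u\circ r_n)+\|\tilde u\|_2^2+\int_0^T\mathcal S_n\tilde u$$

So $\|u_{n+1}\|_2$ is tame, and so is $\|u_{n+1}\circ r_n\|_1$. By (3), the supremum and the Lipschitz constant of $\hat\mu=\mu[u_{n+1}\circ r_n]$ are tame.

The Euler–Lagrange equation of (16), written for $y=u_{n+1}-\tilde u$, is

$$-\frac\beta2\ddot y+y=f\triangleq\frac12\big(a_n'\,\hat\mu(a_n)-\mathcal S_n\big)-\tilde u,\qquad y(0)=\dot y(T)=0$$

and $\|f\|_*$ is tame. Extend $f$ to a $4T$-periodic function, odd about $0$ and even about $T$. Then $y$ is the convolution of $f$ with the probability density $(2\beta)^{-1/2}\exp(-|t|\sqrt{2/\beta})$. This convolution increases neither the supremum nor the variation over a period. Hence $\|y\|_*\le2\|f\|_*$, whatever the value of $\beta$.

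We have shown that $R_{n+1}\le R_n^k$ for a fixed $k$. It follows that $\max u_n\le\exp(\exp(n^2))$ for large $n$. As in Corollary 8, choose $\phi$ such that $\rho(\exp(\exp(n^2)))\ge\sqrt{\delta_n}$ for large $n$. Lemma 6 then gives $J_0(u_n)-V(0)\ge c\sqrt{\delta_n}\ge\delta_n$ for large $n$. ∎

## 6. SUBLINEAR FLOW LAWS

The assumptions of Clerget et al. (2018) allow $\phi$ to grow at most linearly. Any slower growth rules out the rates of Corollary 8. The proof uses volume as the independent variable, as in Zenger and Niemi (2009), and the classical chattering construction, see Warga (1972).

*Theorem 12.* For any data, if $\phi\ge\phi_{\min}>0$ and $\phi(u)/|u|\to0$ as $|u|\to\infty$, then

$$V(\varepsilon)-V(0)\le C\varepsilon^{1/4}\qquad\text{for }0<\varepsilon\le1$$

**Proof.** Let $U$ be a bounded measurable function of the volume $\sigma$, equal to $u_0$ for $\sigma<0$. Define

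$$\Gamma(\sigma)=(t,Y,Z)(\sigma)=\int_0^\sigma\frac{\big(1,\ U(s-1),\ U(s)^2\big)}{\phi(U(s))}\,\mathrm ds$$

This profile describes the input $u(t(\sigma))=U(\sigma)$, for which $W(t(\sigma))=Y(\sigma)$ and $\int_0^{t(\sigma)}u^2=Z(\sigma)$. Let $h=1/N$ with $N\ge1$ an integer. Start from the profile $U$ of some $u\in\mathcal U$ with $J_0(u)\le V(0)+h$.

*Truncation.* Take $\Lambda\ge\max(1,|u_0|)$ such that $\zeta\triangleq\sup_{|s|>\Lambda}\phi(s)/|s|\le1$. Let $\tilde U=U\,\mathbb 1_{|U|\le\Lambda}$ and $D=\int|U-\tilde U|$. Then

$$\|\tilde u\|_2^2\le\tilde Z(\infty)\le\|u\|_2^2-D/\zeta$$

In particular, $D\le V(0)+1$. The profiles differ on a set of measure at most $D/\Lambda$, and $|\tilde U|\le\Lambda$. Therefore

$$|\tilde t-t|\le\frac D{\Lambda\phi_{\min}},\qquad|\tilde Y-Y|\le\frac{2D}{\phi_{\min}}$$

As $\tilde W$ is $\Lambda$-Lipschitz, $|\tilde W-W|\le3D/\phi_{\min}$. By (2), $F$ increases by at most $C_1D$, with $C_1$ independent of $\Lambda$, $h$ and $u$. Fix $\Lambda$ such that $\zeta\le1/C_1$. The truncation then does not increase $J_0$.

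*Chattering.* Fix an integer $p\ge T\max_{[-\Lambda;\Lambda]}\phi$. Every profile bounded by $\Lambda$ reaches time $T$ by volume $p$. For such profiles, $W$ and $\int_0^tu^2$ are uniformly Lipschitz in $t$. So a change of $\Gamma$ by $O(h)$, uniformly on $[0;p]$, changes $J_0$ by $O(h)$.

For $s\in[0;1)$, the vector $(\Gamma'(s),\dots,\Gamma'(s+p-1))\in\mathbb R^{3p}$ is a fixed continuous function of $(U(s),\dots,U(s+p-1))$. Apply this to $\tilde U$ and divide $[0;1)$ into $N$ equal cells. By Carathéodory's theorem, the mean of this vector on each cell is a convex combination of $3p+1$ values of that function on $[-\Lambda;\Lambda]^p$. We thus obtain a step profile $\hat U$, bounded by $\Lambda$ and with $O(N)$ jumps, such that $\hat\Gamma=\tilde\Gamma$ at all multiples of $h$ in $[0;p]$. Hence $|\hat\Gamma-\tilde\Gamma|\le Ch$.

*Smoothing.* Replace $\hat U(\sigma)$ by its mean over $[\sigma-h^2;\sigma]$. The new profile equals $u_0$ at $0$, is bounded by $\Lambda$, and has slope at most $2\Lambda/h^2$. Outside a set of measure $O(Nh^2)=O(h)$, it equals $\hat U$ and has zero slope. It therefore defines an input in $\mathcal U$ with $J_0\le V(0)+Ch$ and $\|v\|_2^2\le Ch^{-3}$.

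Taking $N=\lceil\varepsilon^{-1/4}\rceil$ gives the conclusion. ∎

## 7. CONCLUSION

In this paper, we have shown that a hydraulic delay can turn inputs of bounded quadratic cost into impulses. Under Assumptions 1 and 2, this limits what the method of Clerget et al. (2018) can achieve for the unpenalized problem. For flow laws that are affine at infinity, the worst-case regularization error is exactly of order $P^{1/6}$. Under the hypotheses of their convergence theorem alone, no rate can be guaranteed, either in $P$ or in the number of iterations. For linear-quadratic data, saturating the flow law restores a polynomial rate in $P$.

Our lower bounds use unconstrained inputs, as in the original problem, and a flow law with a dead zone. We have not treated strictly increasing flow laws of linear growth, for which moderate inputs also move the delay. We also do not know whether the exponent $1/4$ of Theorem 12 is optimal.
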